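\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\D}{{\bf D}}
\newcommand{\E}{{\bf E}}
\newcommand{\M}{{\bf M}}
\newcommand{\W}{{\bf W}}
\newcommand{\X}{{\bf X}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Pm}{{\bf P}}
\newcommand{\GL}{\mathrm{GL}_n}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Unit Consistency, Continuity, and\\ the Cost of Modular System Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of requiring every module of a system to be unit consistent (UC) is examined for feed-forward systems in which each real signal has a fixed physical dimension. Every continuous UC function on $\R^N$ is shown to be a composition of continuous two-input UC modules. For bounded fan-in, the number of modules needed in the worst case equals, up to polynomial factors, the size of the smallest max-plus dynamic program for a linear program that can be read off from the dimensions. This cost is polynomial for a fixed number of base units, but it can be exponential when the rows and columns of a matrix have independent units. In that setting, inverting all nonsingular $n\times n$ matrices takes $2^{n\pm O(\log n)}$ continuous UC modules of fan-in below $n$, and still takes $2^{\Omega(n)}$ when each module may read $n^2/10^4$ signals. If the modules are excused from either continuity or unit consistency, $O(n^3)$ suffice.
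\end{abstract}

\section{Introduction}

A large system is usually assembled from modules that can be tested one at a time. Uhlmann~\cite{u16} proposed a test that needs no reference data: restate the inputs of a module in different units, and check that the outputs are merely restated in the corresponding units. A module that passes is {\em unit consistent} (UC), and so is any system correctly assembled from such modules. He advocated this as a rule for every level of design. To make the rule usable he constructed a generalized inverse satisfying
\begin{equation}
 (\D\A\E)^{\mbox{\tiny -U}}=\E^{-1}\A^{\mbox{\tiny -U}}\D^{-1}
\end{equation}
for nonsingular diagonal $\D$ and $\E$~\cite{u16,u18}, which has since been applied in robotics~\cite{zu18}.

The rule presupposes a converse. If a task is unit consistent, can it be divided among small UC modules, and how many will be needed? When no input can vanish there is a classical method, Buckingham's $\pi$ theorem~\cite{buck}: form dimensionless ratios, process them freely, and restore the units at the end. But zero is an ordinary value for a velocity or a Jacobian entry, and the ratios are singular there even when the task is not. The closed-form scale factors of~\cite{u16} have the same defect. The question is therefore studied here for {\em continuous} modules. Each signal has a fixed dimension and each module reads at most $k$ signals, but a module may otherwise compute anything.

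The first result is a general answer for tasks defined on all of $\R^N$. Let the columns of $\W$ be the dimensions of the inputs and let $w$ be the dimension of the output. Let $\tau$ be the size of the smallest program that solves
\begin{equation}
 \max\{\,c\cdot\alpha ~:~ \W\alpha=w,~\alpha\geq 0\,\} \label{lp}
\end{equation}
for every $c$ using only maxima, sums and positive multiples. Then every continuous UC function of dimension $w$ can be built from $O(N\tau+N^2)$ continuous two-input UC modules, and an explicit one needs at least $2^{-O(k)}(\tau-N)$ modules of fan-in $k$ (Theorem~\ref{main}). The worst-case cost of modular unit consistency is thus the cost of solving Eq.(\ref{lp}) by dynamic programming.

The second result concerns the operation that motivated~\cite{u16}. With independent row and column units, any continuous UC system that inverts all nonsingular $n\times n$ matrices has exponentially many modules. For $2\le k<n$ the optimal number is $2^{n\pm O(\log n)}$ (Theorem~\ref{small}). An exponential bound persists for $k\le n^2/10^4$, even if only the sign of one entry of the inverse is wanted (Theorem~\ref{large}). Efficiency, continuity, and module-level unit consistency can be had two at a time, but not together.

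Earlier work on computing with units includes Kennedy's proofs that certain UC functions cannot be defined from arithmetic primitives~\cite{kennedy}, and learning architectures based on dimensionless ratios~\cite{villar,kim}. The upper bound below is a UC version of Kolmogorov's superposition theorem~\cite{kolm}. It uses that theorem together with the moment map of toric geometry~\cite{birch,fulton}. On the side of lower bounds, Jerrum and Snir~\cite{js} proved that max-plus circuits for the assignment problem have exponential size, and Hertrich and Stargalla~\cite{hs} treat circuits that also have positive scalar gates. The counting in Section~\ref{detsec} follows the idea of~\cite{js}. Other symmetry requirements are also known to force exponential size~\cite{lr,dw}. Those bounds restrict the available operations, whereas the modules here are arbitrary and may be very large.

Section~\ref{modelsec} defines the model. Section~\ref{uppersec} constructs continuous UC systems from dynamic programs, and Section~\ref{lowersec} reverses the construction. Section~\ref{detsec} treats determinants, Section~\ref{invsec} treats inversion, and Section~\ref{discsec} discusses the consequences for design.

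\section{Unit-Consistent Systems}
\label{modelsec}

Let input $x_j$ have dimension $w_j\in\R^b$, its vector of exponents with respect to $b$ base units, and let $\W=[w_1\cdots w_N]$. A change of units is a vector $t\in\R^b$, which acts by $(t\cdot x)_j=e^{\ip{w_j}{t}}x_j$.\footnote{Only positive scale factors are considered. The lower bounds hold a fortiori if consistency under changes of sign is also required.} All domains $\Omega\subseteq\R^N$ are assumed invariant under this action.

\begin{definition}
A function $g:\Omega\to\R$ is {\em UC with dimension} $w$ if $g(t\cdot x)=e^{\ip{w}{t}}g(x)$ for all $t$ and $x$. It is {\em dimensionless} if $w=0$.
\end{definition}

\begin{definition}
A {\em system} of size $S$ and fan-in $k$ is a sequence of $S$ modules. Each module applies an arbitrary function to at most $k$ real {\em signals}, which are inputs or outputs of earlier modules, and emits finitely many new signals. The system is {\em UC} if every signal, as a function on $\Omega$, is UC with an assigned dimension. It is {\em continuous} if every module is continuous on the set of argument tuples that it actually receives as $x$ ranges over $\Omega$.
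\end{definition}

Thus a continuous system may divide by any signal that does not vanish on $\Omega$. The signals of a continuous system are continuous functions on $\Omega$. When a system computes one function, a signal is called {\em used} if it is that output or an argument of a module. There are at most $kS+1$ used signals.

As a concrete example, consider a $2\times2$ matrix with independent row and column units. The $\pi$ theorem expresses its determinant as
\begin{equation}
 a_{11}a_{22}\left(1-\frac{a_{12}a_{21}}{a_{11}a_{22}}\right),
\end{equation}
which fails at $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The continuous alternative $a_{11}a_{22}-a_{12}a_{21}$ keeps a signal for each way of forming the output dimension from the inputs. In general those ways are the points of the polyhedron
\begin{equation}
 P_w=\{\alpha\in\R^N ~:~ \W\alpha=w,~\alpha\ge0\},
\end{equation}
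because the monomial $|x|^\alpha=\prod_j|x_j|^{\alpha_j}$, with $0^0=1$, is continuous for $\alpha\geq0$ and has dimension $\W\alpha$. Put
\begin{equation}
 \Sigma=\{x\in\R^N ~:~ \W|x|=w\},
\end{equation}
where $|x|$ is taken elementwise. The following form of a standard scaling result~\cite{birch} is proved in Appendix~\ref{balapp}.

\begin{lemma}
\label{balance}
Let $x\in\R^N$. If no point of $P_w$ is supported in $\supp x$, then every continuous UC function of dimension $w$ on $\R^N$ vanishes at $x$. Otherwise there are changes of units $t_i$ such that $t_i\cdot x$ converges to a point of $\Sigma$.
\end{lemma}

In particular only the zero function is available when $P_w$ is empty, so $P_w\neq\emptyset$ is assumed from now on.

\begin{definition}
A {\em dynamic program} is a straight-line program that starts from $c_1,\dots,c_N$ and $0$, and whose gates are $\max(g,g')$, $g+g'$, and $\lambda g$ for real constants $\lambda>0$. It {\em solves} Eq.(\ref{lp}) if it has outputs $h$ and $h_0$ such that, for every $c\in\R^N$, the maximum is finite exactly when $h_0(c)\le0$, and in that case equals $h(c)$. The least number of gates in such a program is denoted $\tau=\tau(\W,w)$.
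\end{definition}

This number is finite, since a program may simply list the vertices of $P_w$ and the extreme rays of its recession cone $P_0$.

\section{A Unit-Consistent Superposition Theorem}
\label{uppersec}

Fix a program with $\tau$ gates that solves Eq.(\ref{lp}). Append gates for $\hat h=h+\max(0,h_0)$ and discard every gate that does not feed $\hat h$. Each gate $g$, including the starting values, computes $\max_{\alpha\in Q_g}c\cdot\alpha$ for a polytope $Q_g$ in the nonnegative orthant. The three operations correspond to convex hull, Minkowski sum, and dilation. Write $Q$, $Q_0$ and $\hat Q$ for the polytopes of $h$, $h_0$ and $\hat h$. Comparing polar cones and then support functions gives
\begin{equation}
 \operatorname{cone}(Q_0)=P_0,\qquad Q+P_0=P_w,\qquad
 \hat Q=Q+\operatorname{conv}(\{0\}\cup Q_0)\subseteq P_w. \label{polys}
\end{equation}
Every $Q_g$ has a dilated translate inside $\hat Q$, so $\W$ takes a single value $w_g$ on $Q_g$.

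Now replace $c_j$ by $|x_j|$, the constant $0$ by $1$, maxima by sums, sums by products, and multiples by powers. Gate $g$ becomes a continuous UC function $\pi_g\ge0$ of dimension $w_g$. Define also
\begin{equation}
 \pi_g^{(j)}=x_j\,\frac{\partial\pi_g}{\partial|x_j|}\quad(x_j\ne0),
 \qquad \pi_g^{(j)}=0\quad(x_j=0).
\end{equation}

\begin{lemma}
\label{gates}
There is a constant $K\ge1$ such that every gate has the following properties.
\begin{enumerate}
\item $M_g\le\pi_g\le KM_g$, where $M_g(x)=\max_{\alpha\in Q_g}|x|^\alpha$.
\item On the vectors with a given support $J$, either $\pi_g$ is zero or $\log\pi_g$ is a convex real-analytic function of $(\log|x_j|)_{j\in J}$.
\item $|\pi_g^{(j)}|\le K\pi_g$ and $x_j\pi_g^{(j)}\geq0$. Moreover $\pi_g^{(j)}(x)\ne0$ if some $\alpha\in Q_g$ has $j\in\supp\alpha\subseteq\supp x$.
\end{enumerate}
All of the functions $\pi_g$ and $\pi_g^{(j)}$ are computed by $O(N\tau+N^2)$ UC modules that have at most two inputs and are continuous everywhere.
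\end{lemma}

\begin{proof}
Properties 1 and 2 hold for $|x_j|$ and $1$. They are preserved by sums, products and positive powers, with an increase of $K$. For the derivatives, $|x_i|^{(j)}$ is $x_j$ if $i=j$ and is zero otherwise, and
\begin{equation}
 (\pi+\pi')^{(j)}=\pi^{(j)}+\pi'^{(j)},\qquad
 (\pi\pi')^{(j)}=\pi^{(j)}\pi'+\pi\pi'^{(j)},\qquad
 (\pi^\lambda)^{(j)}=\lambda\pi^\lambda\,\frac{\pi^{(j)}}{\pi}, \label{rules}
\end{equation}
where the last expression is zero when $\pi=0$. All nonzero terms have the sign of $x_j$, so no cancellation occurs. Property 3 follows by induction, using Property 1 to decide when a factor is nonzero.

Eq.(\ref{rules}) adds only signals of equal dimension. Its last rule is implemented by the module $(s,\pi)\mapsto\lambda|\pi|^\lambda\chi(s/|\pi|)$, with value zero at $\pi=0$, where $\chi$ truncates to $[-K,K]$. This module is continuous on $\R^2$. Each gate and each $j$ costs a bounded number of modules.
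\end{proof}

Let $p_1$, $p_0$ and $p=p_1(1+p_0)$ be the functions obtained from $h$, $h_0$ and $\hat h$. On $\{p>0\}$ define the continuous dimensionless coordinates
\begin{equation}
 y_0=\frac{p_1}{p}=\frac1{1+p_0},\qquad y_j=\frac{p^{(j)}}{p}\quad(1\le j\le N).
\end{equation}
They lie in $[-K,K]$ and will take the place of Buckingham's ratios.

\begin{lemma}
\label{coords}
The function $p$ is positive on $\Sigma$, the map $y$ is injective on $\Sigma$, and $p_0(x)\to\infty$ as $\|x\|\to\infty$ within $\Sigma$.
\end{lemma}

\begin{proof}
Let $x\in\Sigma$ have support $J$. By Eq.(\ref{polys}), $|x|=\alpha+\rho$ with $\alpha\in Q$ and $\rho\in P_0$, both supported in $J$. For small $\varepsilon>0$ the points $\alpha$ and $\alpha+\varepsilon\rho$ belong to $\hat Q$, and the second has support exactly $J$. Lemma~\ref{gates} then gives $p(x)>0$ and $\operatorname{sign}y_j=\operatorname{sign}x_j$ for every $j\geq1$.

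Suppose that $y(x')=y(x)$ with $x'\in\Sigma$. Then $x'$ has the same signs and support as $x$. Put $z=(\log|x_j|)_{j\in J}$, define $z'$ likewise, and let $d=z'-z$. The function $\psi(z)=\log p$ is convex with gradient $(|y_j|)_{j\in J}$, so it is affine on the segment from $z$ to $z'$. Being analytic, it is affine on the whole line. By Property 1, its limiting slopes along that line are the maximum and minimum of $\beta\cdot d$ over the points $\beta\in\hat Q$ supported in $J$. Hence $\beta\cdot d$ has a constant value $\gamma$ on those points.

It follows that $\alpha\cdot d=\gamma$ and $\rho\cdot d=0$, so $|x|\cdot d=\gamma$. In the same way $|x'|\cdot d=\gamma$. Subtracting,
\begin{equation}
 \sum_{j\in J}\left(|x'_j|-|x_j|\right)\left(\log|x'_j|-\log|x_j|\right)=0,
\end{equation}
which forces $x'=x$.

Finally, any sequence tending to infinity in $\Sigma$ has a subsequence along which $|x|/\|x\|$ converges to some nonzero $\rho\in P_0$. The coordinates in $\supp\rho$ then tend to infinity in magnitude. Since $Q_0$ generates $P_0$, it contains a nonzero point $\beta$ supported in $\supp\rho$. Thus $p_0\geq|x|^\beta\to\infty$.
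\end{proof}

Kolmogorov's theorem~\cite{kolm} states that every continuous function on a cube in $\R^m$, $m\ge2$, has the form
\begin{equation}
 F(y)=\sum_{q=0}^{2m}\Phi_q\Big(\sum_{i}\phi_{qi}(y_i)\Big) \label{kol}
\end{equation}
with continuous functions $\Phi_q$ and $\phi_{qi}$ of one variable. Only their values on compact intervals matter, so they may be taken bounded on $\R$.

\begin{theorem}
\label{upper}
Every continuous UC function $f:\R^N\to\R$ of dimension $w$ is computed by $O(N\tau+N^2)$ UC modules that have at most two inputs and are continuous everywhere.
\end{theorem}

\begin{proof}
The sublevel sets of $p_0$ in $\Sigma$ are compact. There is therefore a continuous $G:\R\to(0,\infty)$ such that $r=f/(p\,G(p_0))$ satisfies $|r|\le y_0$ on $\Sigma$. By the same compactness and Lemma~\ref{coords}, $y$ is a homeomorphism from $\Sigma$ onto its image, and any further point in the closure of the image has $y_0=0$. So $r\circ y^{-1}$ extends continuously, by zero, to that closure. By Tietze's theorem it extends to a continuous $F$ on $[-K,K]^{N+1}$. Thus
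\begin{equation}
 f=G(p_0)\;p\;F(y) \label{pi}
\end{equation}
on $\Sigma$.

If $p(x)>0$ then $P_w$ has a point supported in $\supp x$, and Lemma~\ref{balance} gives $t_i\cdot x\to\tilde x\in\Sigma$. The functions $f/p$, $p_0$ and $y$ are dimensionless and continuous at $\tilde x$, so Eq.(\ref{pi}) passes from $\tilde x$ to $x$. If $p(x)=0$ then no point of $Q$, and hence no point of $P_w$, is supported in $\supp x$. In that case $f(x)=0$.

It remains to evaluate $pF(y)$ without forming $y$. For bounded continuous $\phi$, the module
\begin{equation}
 (s,p)\mapsto|p|\,\phi(s/|p|),\qquad (s,0)\mapsto0,
\end{equation}
is continuous on $\R^2$ and is UC when both arguments have dimension $w$. Applied to the signals $py_0=p_1$ and $py_j=p^{(j)}$, such modules produce every $p\,\phi_{qi}(y_i)$ in Eq.(\ref{kol}). Adding these, applying the modules for $\Phi_q$, and adding again gives $pF(y)$ with $O(N^2)$ modules. The result is zero when $p=0$. A last module multiplies by $G(p_0)$.
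\end{proof}

\section{The General Cost of Unit Consistency}
\label{lowersec}

The dynamic program in Theorem~\ref{upper} cannot be avoided. Let $\alpha$ range over the vertices of $P_w$ and $\rho$ over generators of the extreme rays of $P_0$, and define
\begin{equation}
 f_*(x)=\exp\Big(\sum_\rho|x|^\rho\Big)\cdot\sum_\alpha|x|^\alpha .
\end{equation}
This is a continuous UC function of dimension $w$.

\begin{lemma}
\label{lower}
If a continuous UC system on $\R^N$ of size $S$ and fan-in $k$ computes $f_*$, then $\tau\le2^{O(k)}S+N$.
\end{lemma}

\begin{proof}
To each used signal $g$ of dimension $w_g\neq0$ attach a gate $h_g$ or the symbol $-\infty$, as follows. An input $x_j$ receives $c_j$. For a module, let $g_l$ be those arguments that have nonzero dimension and have received a gate. For an output $g$ put
\begin{equation}
 h_g=\max_\beta\sum_l\beta_lh_{g_l},
\end{equation}
where $\beta$ ranges over the vertices of $B_g=\{\beta\ge0:\sum_l\beta_lw_{g_l}=w_g\}$. Put $h_g=-\infty$ if $B_g$ is empty.

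Also form a {\em test gate} $\sum_l\beta_lh_{g_l}$ for each extreme ray of the cone $\{\beta\ge0:\sum_l\beta_lw_{g_l}=0\}$, and a test gate $c_j$ for each dimensionless input. Let $h_0$ be the maximum of zero and all test gates. Vertices and extreme rays are determined by their supports, so at most $2^{O(k)}S+N$ gates are used. By induction the polytope of $h_g$ lies in $P_{w_g}$, and the polytope of every test gate lies in $P_0\setminus\{0\}$.

Fix $c$ for which all test gates are negative, and put $x_\lambda=(e^{\lambda c_j})_j$. The claim is that, as $\lambda\to\infty$, each used signal satisfies
\begin{equation}
 g(x_\lambda)\to g(0)\quad\text{if }w_g=0,\qquad\qquad
 \limsup\frac{\log|g(x_\lambda)|}{\lambda}\le h_g(c)\quad\text{if }w_g\ne0. \label{rate}
\end{equation}
This is clear for the inputs. Suppose it holds for the arguments of a module. For small $\varepsilon>0$ the test gates of that module stay negative when each $h_{g_l}(c)$ is increased by $\varepsilon$. By Farkas' lemma there is then a $t$ with
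\begin{equation}
 \ip{w_{g_l}}{t}\ge h_{g_l}(c)+\varepsilon\quad\text{for all }l. \label{dual}
\end{equation}
Evaluate the system at $(-\lambda t)\cdot x_\lambda$. Every argument of nonzero dimension tends to zero, which is its value at the origin. Every dimensionless argument also tends to its value at the origin. Continuity of the module gives
\begin{equation}
 e^{-\lambda\ip{w_g}{t}}g(x_\lambda)\to g(0).
\end{equation}
For $w_g=0$ this is the claim. Otherwise the upper limit in Eq.(\ref{rate}) is at most $\ip{w_g}{t}$. By linear programming duality, the infimum of $\ip{w_g}{t}$ subject to Eq.(\ref{dual}) is $h_g(c)+O(\varepsilon)$, or is $-\infty$ if $B_g$ is empty. Letting $\varepsilon\to0$ proves the claim.

Let $h=h_{f_*}$, or $h=0$ if $w=0$. By Eq.(\ref{rate}), $f_*(x_\lambda)$ grows at most exponentially in $\lambda$, with rate at most $h(c)$. Therefore $c\cdot\rho\le0$ for every extreme ray, and $c\cdot\alpha\le h(c)$ for every vertex. In particular $h\neq-\infty$. These inequalities extend to every $c$ with $h_0(c)\le0$, because decreasing all $c_j$ by any positive amount makes every test gate negative.

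For such $c$ the maximum in Eq.(\ref{lp}) is finite and at most $h(c)$. It is also at least $h(c)$, since the polytope of $h$ lies in $P_w$. If instead $h_0(c)>0$, then $c\cdot\rho>0$ for some $\rho\in P_0$ and the maximum is infinite. Thus $(h,h_0)$ solves Eq.(\ref{lp}).
\end{proof}

Theorem~\ref{upper} and Lemma~\ref{lower} together establish the general result.

\begin{theorem}
\label{main}
Let $P_w\neq\emptyset$ and $k\ge2$. Let $S_k(\W,w)$ be the least number such that every continuous UC function of dimension $w$ on $\R^N$ has a continuous UC system of that size and fan-in $k$. Then
\begin{equation}
 2^{-O(k)}\,(\tau-N)~\le~S_k(\W,w)~\le~O(N\tau+N^2),
\end{equation}
where $\tau=\tau(\W,w)$ and the implied constants are absolute.
\end{theorem}

Familiar algorithms now become design methods.

\begin{corollary}
\label{cases}
The following bounds hold for $S_2(\W,w)$.
\begin{enumerate}
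\item With $b$ base units it is $O((b+1)(N+1)^{b+2})$.
\item For an $n\times n$ input matrix transforming as $\D\A\D^{-1}$, and an output with the dimension of an entry of $\A$, it is $O(n^5)$.
\item For an $n\times n$ input matrix transforming as $\D\A\E$, and an output with the dimension of $\det\A$, it is $O(n^32^n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case each vertex and extreme ray has at most $b+1$ nonzero coordinates, and they can all be listed.

In the second case $P_w$ consists of the unit flows from $i$ to $j$ in a complete directed graph with loops, or of the circulations if $i=j$. Floyd's recursion~\cite{floyd} uses $O(n^3)$ gates. It produces values $d_{ij}$ that are maxima over sets of walks from $i$ to $j$. These sets include all simple paths, and for $i=j$ all simple cycles through $i$. Take $h_0=\max_l d_{ll}$, and take $h=d_{ij}$ if $i\ne j$ and $h=0$ otherwise.

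In the third case $P_w$ consists of the doubly stochastic matrices. The recursion $h_J=\max_{j\in J}(h_{J\setminus\{j\}}+c_{|J|,j})$ over sets $J$ of columns solves the assignment problem with $O(n2^n)$ gates.
\end{proof}

\section{UC Example: Determinants}
\label{detsec}

Lemma~\ref{lower} loses a factor exponential in the fan-in. For matrices with independent row and column units a direct argument does much better, and it needs no continuity. From now on $n\geq2$ and the input transforms as $\D\A\E$. A dimension is a pair $u,v\in\R^n$, with
\begin{equation}
 g(\D\A\E)=g(\A)\prod_i\D(i,i)^{u_i}\prod_j\E(j,j)^{v_j}.
\end{equation}
The sets $I=\supp u$ and $J=\supp v$ are the {\em rows} and {\em columns} of the signal. Let $\Pm_\sigma$ be the permutation matrix with ones at the positions $(i,\sigma(i))$. Two observations will be used repeatedly.

\begin{enumerate}
\item[(O1)] If $a_{ij}$ is the only entry of its row and column that may be nonzero, then scaling row $i$ by $\lambda$ and column $j$ by $1/\lambda$ leaves $\A$ unchanged. Hence $g(\A)\neq0$ implies $u_i=v_j$.
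\item[(O2)] If an output of a module is nonzero at $\A$, each of its rows is a row of some argument that is nonzero at $\A$. Otherwise scaling that row would change the output and none of the arguments. The same holds for columns.
\end{enumerate}

\begin{lemma}
\label{wide}
Consider a UC system of size $S$ and fan-in $k$ whose domain contains the permutation matrices. For a uniformly random $\sigma$, the probability that some signal with more than $n/2$ rows is nonzero at $\Pm_\sigma$ is at most
\begin{equation}
 S\,(n+1)\,k^2e^{6k/n}\,2^{-n}.
\end{equation}
\end{lemma}

\begin{proof}
Put $r=\lfloor n/2\rfloor$ and $r'=n-r$. Consider the first module that emits such a signal at $\Pm_\sigma$. Its nonzero arguments have at most $r$ rows each, and by (O2) they have more than $r$ rows together. Scan them in a fixed order, select each one that brings a new row, and stop when more than $r$ rows have been collected.

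Suppose that $\ell$ arguments are selected, so $\ell\ge2$. Let them bring $a_1,\dots,a_\ell$ new rows, and let $a_0$ rows remain. Put $s=a_1+\dots+a_{\ell-1}\le r$. By (O1), $\sigma$ maps the rows of each selected argument onto its columns. So it maps each group of new rows onto a prescribed set. For a given selection this has probability at most $a_0!a_1!\cdots a_\ell!/n!$.

Both $a_0$ and $a_\ell$ are at most $r$ and their sum is $n-s\geq r$, so $a_0!\,a_\ell!\le r!\,(r'-s)!$. Repeated use of $a!\,b!\le(a+b-1)!$ for $a,b\geq1$ gives $a_1!\cdots a_{\ell-1}!\le(s-\ell+2)!$. The probability is therefore at most
\begin{equation}
 \frac{r!\,(r'-\ell+2)!}{n!}~\le~\binom nr^{-1}\Big(\frac e{r'}\Big)^{\ell-2}
 ~\le~\frac{n+1}{2^n}\Big(\frac6n\Big)^{\ell-2}.
\end{equation}
Here $r'!/(r'-j)!\ge(r'!)^{j/r'}\ge(r'/e)^j$ has been used. Summing over modules and selections completes the proof, since $\sum_{\ell\ge2}\binom k\ell(6/n)^{\ell-2}\le k^2e^{6k/n}$.
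\end{proof}

The determinant has $n$ rows and is nonzero at every $\Pm_\sigma$, which gives the following.

\begin{theorem}
\label{det}
Every UC system of fan-in $k$, continuous or not, that computes $\det\A$ on the nonsingular matrices has size at least
\begin{equation}
 \frac{2^n\,e^{-6k/n}}{(n+1)\,k^2}.
\end{equation}
\end{theorem}

This is $2^{n-o(n)}$ for $k=o(n^2)$, and it remains exponential for $k\le n^2/10$. It also shows that the third bound of Corollary~\ref{cases} is tight up to a polynomial factor. Elimination with pivoting does not contradict it, because the dimension of a partial product of pivots depends on the data.

\section{UC Example: Matrix Inversion}
\label{invsec}

Let $\GL$ denote the real nonsingular matrices. An entry of $\A^{-1}$ has only one row and one column, so Lemma~\ref{wide} does not apply to it directly. Indeed, discontinuous UC modules can invert $\A$ at cubic cost (Appendix~\ref{altapp}). Continuity is what makes the problem hard.

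Define the {\em degree} of a signal as $d=\sum_iu_i$, so that $g(\lambda\A)=\lambda^dg(\A)$ for $\lambda>0$.

\begin{theorem}
\label{small}
Let $2\le k<n$. Every continuous UC system of fan-in $k$ on $\GL$ that computes a nonconstant function of degree $d\le0$ has size at least
\begin{equation}
 \frac{2^n}{e^6\,(n+1)\,k^3}.
\end{equation}
In particular, the least size of such a system for $\A^{-1}$ is $2^{n\pm O(\log n)}$.
\end{theorem}

\begin{proof}
Consider the first module with a nonconstant output $g$ of degree $d\le0$. Its nonconstant arguments have positive degree. Suppose that they all vanish at some $\A_0\in\GL$. For every $\A\in\GL$, the arguments at $\lambda\A$ then tend to the arguments at $\A_0$ as $\lambda\to0$. By continuity $\lambda^dg(\A)\to g(\A_0)$. This makes $g$ constant if $d=0$ and zero if $d<0$, a contradiction.

So at every $\Pm_\sigma$ some argument of positive degree is nonzero. One of them, of dimension $(u,v)$ say, is nonzero for a fraction at least $1/k>1/n$ of all $\sigma$. By (O1) those permutations satisfy $u_i=v_{\sigma(i)}$ for all $i$. If $u$ were not constant, they would all map a proper nonempty level set of $u$ onto one prescribed set, which at most a fraction $1/n$ of permutations do. Thus $u$ is a positive constant vector and the argument has $n$ rows. Lemma~\ref{wide} gives the bound.

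Entries of $\A^{-1}$ have degree $-1$. The matching construction is in Appendix~\ref{altapp}.
\end{proof}

The theorem also covers every nonconstant unit-invariant function on $\GL$, such as an entry of the signature $\A\circ(\A^{-1})^{\mbox{\tiny T}}$ suggested in~\cite{u16}. Its proof fails once a module can read a whole row, since the arguments then need not have a common zero. The next argument allows modules that read a constant fraction as many numbers as the matrix contains.

Let $s=\lfloor n/192\rfloor\geq1$. Choose independently a uniform permutation $\sigma$ and a uniform set $R$ of $5s$ rows, and put $C=\sigma(R)$. Note that $\sigma$ is also independent of $C$. Let $Z$ be the set of nonsingular matrices whose nonzero entries lie in the block $R\times C$ or at the positions $(i,\sigma(i))$. It is invariant under changes of units.

\begin{definition}
A signal {\em ignores} a position of $R\times C$ if it takes equal values at any two matrices of $Z$ that differ only in that position. The {\em width} of a pair $(I,J)$, or of a signal with those rows and columns, is $\max(|I|,|J|)$. The pair or signal is {\em compatible} if $\sigma(I)\subseteq J\cup C$ and $\sigma^{-1}(J)\subseteq I\cup R$.
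\end{definition}

By (O1), a signal that does not vanish identically on $Z$ is compatible. The first lemma shows that a continuous signal that ignores one suitable position must ignore many.

\begin{lemma}
\label{ignore}
Let $g$ be continuous and UC on $Z$, with rows $I$ and columns $J$. If $g$ ignores a position $(i_0,j_0)\in(R\setminus I)\times(C\setminus J)$, then it ignores every position of $R\times C$ outside $I\times J$.
\end{lemma}

\begin{proof}
Suppose that $g$ ignores $(i,j)$, with $j\notin J$, and let $\A,\A'\in Z$ agree outside column $j$. It will be shown that $g(\A)=g(\A')$. By continuity, after a small perturbation of the common columns within the pattern of $Z$, the cofactor of $(i,j)$ may be assumed nonzero.

Form $\A_\lambda$ by scaling column $j$ of $\A$ by $\lambda$ and then overwriting entry $(i,j)$ with $1$. The limit $\A_0$ as $\lambda\to0$ is nonsingular, so $\A_\lambda\in Z$ for small $\lambda>0$. Neither operation changes $g$, and hence $g(\A)=g(\A_0)$. The matrix $\A_0$ does not depend on column $j$ of $\A$, so also $g(\A')=g(\A_0)$.

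Thus ignoring one position in a column outside $J$ implies ignoring all positions in that column. The same holds for rows outside $I$. Apply this to column $j_0$, then to every row of $R\setminus I$, and then, using row $i_0$, to every column of $C\setminus J$.
\end{proof}

Say that a signal {\em covers} row $i$ if $i\in I$ and $\sigma(i)\in J$.

\begin{lemma}
\label{random}
A fixed signal of width in $(s,7s]$ is compatible with probability at most $8^{-s}$. For a fixed module of fan-in $k$, the probability that its compatible arguments of width at most $s$ together cover more than $2s$ rows is at most $e^{16k/n}2^{-s}$.
\end{lemma}

\begin{proof}
Fix a pair $(I,J)$ of width $q\le7s$, and fix $\ell\geq0$ positions of $I\times J$ in distinct rows and columns. The probability that $(I,J)$ is compatible and that all $\ell$ positions have the form $(i,\sigma(i))$ is at most
\begin{equation}
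 (2/n)^\ell\,8^{-(q-\ell)}=(16/n)^\ell\,8^{-q}. \label{expose}
\end{equation}
To see this when $|I|=q$, condition on $C$ and reveal $\sigma$ on the rows of $I$ one at a time. At least $n/2$ columns are available at each step, and at most $12s\le n/16$ of them lie in $J\cup C$. When $|J|=q$, condition on $R$ and reveal $\sigma^{-1}$ instead. The case $\ell=0$ is the first assertion.

For the second, scan the compatible arguments of width at most $s$ in a fixed order. Maintain the unions $I^*$ and $J^*$ of the rows and columns of those selected so far. Select an argument if it covers a row $i$ with $i\notin I^*$ and $\sigma(i)\notin J^*$, and record the position $(i,\sigma(i))$. Stop when the width $q$ of $(I^*,J^*)$ exceeds $s$, at which point $q\le2s$. If the scan never stops, every covered row lies in $I^*\cup\sigma^{-1}(J^*)$, so at most $2s$ rows are covered.

If it stops, $(I^*,J^*)$ is compatible. Suppose that $\ell$ arguments were selected, bringing $a_l$ new rows and $b_l$ new columns respectively. Given the selection, there are at most $\prod_la_lb_l\le2^{|I^*|+|J^*|}\le4^q$ choices for the recorded positions. By Eq.(\ref{expose}) the probability of stopping is at most
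\begin{equation}
 \sum_\ell\binom k\ell(16/n)^\ell\,2^{-s}\le e^{16k/n}\,2^{-s}. \qedhere
\end{equation}
\end{proof}

\begin{theorem}
\label{large}
Let $n$ be sufficiently large and $k\le n^2/10^4$. Consider a UC system of fan-in $k$ whose signals are continuous on $\GL$. If its output has the same sign as $\A^{-1}(1,1)$ whenever that entry is nonzero, then its size is at least $2^{n/400}$.
\end{theorem}

\begin{proof}
Suppose that $S<2^{n/400}$. The probability that $1\in R$ and $1\in C$ is at least $5s(5s-1)/n^2$, which exceeds $1/2000$ for large $n$. On the other hand,
\begin{equation}
 (kS+1)\,8^{-s}+S\,e^{16k/n}\,2^{-s}\to0\qquad(n\to\infty).
\end{equation}
By Lemma~\ref{random}, $\sigma$ and $R$ can therefore be fixed so that:
\begin{enumerate}
\item[(i)] $1\in R$ and $1\in C$;
\item[(ii)] no used signal of width in $(s,7s]$ is compatible;
\item[(iii)] in each module, the compatible arguments of width at most $s$ cover at most $2s$ rows.
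\end{enumerate}

Call a signal {\em local} if it vanishes on $Z$, or if it has width at most $s$ and ignores every position of $R\times C$ outside $I\times J$. The inputs are local. It will be shown by induction that all used signals are local.

Let $g$ be a used output of a module with local arguments, and suppose that $g$ does not vanish on $Z$. The arguments that do not vanish on $Z$ are compatible and have width at most $s$. Their rows outside $R$ are covered, and their columns outside $C$ are images of covered rows. By (iii) they have at most $7s$ rows and $7s$ columns in all. By (O2) the width of $g$ is at most $7s$, and by (ii) it is at most $s$.

Let $I$ and $J$ be the rows and columns of $g$. Of the $5s$ rows in $R$, at most $2s$ are covered by the nonvanishing arguments, at most $s$ lie in $I$, and at most $s$ lie in $\sigma^{-1}(J)$. Let $i_0$ be one of the remaining rows. Every argument ignores $(i_0,\sigma(i_0))$, and hence so does $g$. By Lemma~\ref{ignore}, $g$ is local.

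In particular the output of the system is local, so it ignores some position $(i,j)\in R\times C$ with $i\neq1$ and $j\neq1$. By (i) there are matrices $\A_+,\A_-\in Z$ that contain
\begin{equation}
 \begin{bmatrix}0&1\\1&\pm1\end{bmatrix}
\end{equation}
in rows $1,i$ and columns $1,j$, and whose other nonzero entries form a common permutation matrix on the remaining rows and columns. They differ only at $(i,j)$, so the system gives both the same output. But $\A_\pm^{-1}(1,1)=\mp1$, a contradiction.
\end{proof}

Theorem~\ref{large} rules out approximating the entry with any relative error below one. It also applies to solving $\A x=f$, by fixing $f$ to be the first coordinate vector.\footnote{Replacing $(\D,\E)$ by $(\D/d,\,d\E)$ with $d=\D(1,1)$ has the same effect on $\A$ and fixes $f$. So every signal remains UC as a function of $\A$.} Finally, a generalized inverse equals $\A^{-1}$ on $\GL$. Any subexponential UC implementation of the inverse of~\cite{u16} with this fan-in must therefore contain a signal that is discontinuous at some nonsingular matrix.

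\section{Discussion}
\label{discsec}

For continuous tasks on $\R^N$, the design rule of~\cite{u16} can always be followed without introducing singularities, and its worst-case cost depends only on the dimensions involved. A designer can estimate that cost by writing down Eq.(\ref{lp}) and asking whether it has a small dynamic program. A fixed number of base units leads to small linear programs, and a single state space transforming as $\D\A\D^{-1}$ leads to shortest paths. Both have polynomial cost. Independent input and output units can lead to the assignment problem, whose cost is exponential.

For inversion in the last setting an efficient design must give something up. It may keep fixed dimensions on all signals and accept discontinuous pivot decisions. It may instead remain continuous and treat the whole inversion as one module, tested for unit consistency only at its boundary. Or it may restrict the admissible matrices, for example to those with nonzero leading principal minors.

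The results concern feed-forward systems, including iterations unrolled for a fixed number of steps, in which each signal has one dimension. They do not address programs whose variables change dimension with the data. The lower bounds are worst-case statements, and they rely on the system remaining regular at matrices with many zero entries. The modules in Theorem~\ref{upper} inherit the irregularity of Kolmogorov's functions, so that theorem bounds their number and says nothing about the cost of evaluating them. It remains open whether the exponent in Theorem~\ref{large} can be raised to $n-o(n)$ for all $k=o(n^2)$, as it can for the determinant.

\appendices

\section{Balanced Representatives}
\label{balapp}

\begin{proof}[Proof of Lemma~\ref{balance}]
Let $J=\supp x$. If no point of $P_w$ is supported in $J$, Farkas' lemma gives $t$ with $\ip wt>0$ and $\ip{w_j}t\le0$ for all $j\in J$. The points $(\lambda t)\cdot x$ remain bounded as $\lambda\to\infty$. A continuous UC function $f$ of dimension $w$ takes the values $e^{\lambda\ip wt}f(x)$ on them, so $f(x)=0$.

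Otherwise let $\alpha\in P_w$ be supported in $J$. Write $\xi_j=|(t\cdot x)_j|$ and put
\begin{equation}
 \Psi(t)=\sum_{j\in J}\xi_j-\ip wt=\sum_{j\in J}(\xi_j-\alpha_j\log\xi_j)+\text{constant}.
\end{equation}
Each term of the last sum is bounded below and tends to infinity with $\xi_j$. Let $t_i$ minimize $\Psi(t)+\|t\|^2/i$. Then $\Psi(t_i)\le\Psi(0)$, so the points $t_i\cdot x$ are bounded. Also $\|t_i\|^2/i\le\Psi(0)-\inf\Psi$, so
\begin{equation}
 \W|t_i\cdot x|-w=\nabla\Psi(t_i)=-2t_i/i\to0.
\end{equation}
A convergent subsequence of $t_i\cdot x$ has its limit in $\Sigma$.
\end{proof}

\section{Alternative Constructions}
\label{altapp}

The following systems compute $\A^{-1}$ on $\GL$ with modules of at most two inputs. They are classical algorithms, arranged to show that each hypothesis of Section~\ref{invsec} is needed.

{\em Continuous and UC, with $O(n^32^n)$ modules.} Compute the determinant and each cofactor by Laplace expansion, storing the minors on the leading rows for every set of columns. Then divide the cofactors by the determinant. Only quantities of equal dimension are added.

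{\em Continuous but not UC, with $O(n^3)$ modules.} Evaluate $(\A^{\mbox{\tiny T}}\A)^{-1}\A^{\mbox{\tiny T}}$ by elimination without pivoting. All pivots are positive.

{\em Continuous and consistent under $\D\A\D^{-1}$ only, with $O(n^4)$ modules.} Use the Faddeev--LeVerrier recursion
\begin{equation}
 \M_1=\Id,\qquad \gamma_l=-\operatorname{tr}(\A\M_l)/l,\qquad \M_{l+1}=\A\M_l+\gamma_l\Id,
\end{equation}
and return $-\M_n/\gamma_n$. Every $\M_l$ transforms like $\A$ and every $\gamma_l$ is dimensionless.

{\em UC but not continuous, with $O(n^3)$ modules.} The following recursion is of the type studied in~\cite{abs}. Start from $\B=\Id$ and $\X={\bf 0}$. For $i=1,\dots,n$, let $a$ be row $i$ of $\A$, let $e_i$ be the $i$th coordinate vector, and put $m=a\B$. Let $r$ be the column vector whose only nonzero entry is $1/m_j$, in the first position $j$ with $m_j\neq0$. Update
\begin{equation}
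 z=\B r,\qquad \X\leftarrow\X+z\,(e_i^{\mbox{\tiny T}}-a\X),\qquad \B\leftarrow\B-z\,m.
\end{equation}
After step $i$, the first $i$ rows of $\A\B$ vanish, $\B$ fixes the common kernel of the first $i$ rows of $\A$, and the first $i$ rows of $\A\X$ agree with those of $\Id$. These properties follow by induction from $az=1$ and from the fact that earlier rows annihilate $z$. They also show that $m\neq0$ at each step. At the end $\X=\A^{-1}$.

Throughout the computation $\B$ transforms as $\E^{-1}\B\E$ and $\X$ as $\E^{-1}\X\D^{-1}$. The vector $m$ transforms like row $i$ of $\A$, while $r$ and $z$ transform like column $i$ of $\X$. So every signal has a fixed dimension. The vector $r$ is formed with $O(n)$ modules from the scalar pseudoinverses $m_j^+$, where $0^+=0$, and the dimensionless indicators $m_jm_j^+$. These pseudoinverses are the only discontinuous modules.

\begin{thebibliography}{99}

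\bibitem{u16} J. Uhlmann, ``Unit consistency, generalized inverses, and effective system design methods,'' arXiv:1604.08476, 2016.

\bibitem{u18} J. Uhlmann, ``A generalized matrix inverse that is consistent with respect to diagonal transformations,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~39, 2018.

\bibitem{zu18} B. Zhang and J. Uhlmann, ``A generalized matrix inverse with applications to robotic systems,'' arXiv:1806.01776, 2018.

\bibitem{buck} E. Buckingham, ``On physically similar systems; illustrations of the use of dimensional equations,'' {\em Phys. Rev.}, vol.~4, pp.~345--376, 1914.

\bibitem{kennedy} A. J. Kennedy, ``Relational parametricity and units of measure,'' {\em Proc. POPL}, 1997.

\bibitem{villar} S. Villar, W. Yao, D. W. Hogg, B. Blum-Smith, and B. Dumitrascu, ``Dimensionless machine learning: imposing exact units equivariance,'' {\em J. Mach. Learn. Res.}, vol.~24, 2023.

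\bibitem{kim} B. J. Kim, M. Kawano, Y. Iwasawa, and Y. Matsuo, ``Neural dimensional analysis: foundations of dimensionless and scale-consistent computation,'' arXiv:2610.17969, 2026.

\bibitem{kolm} A. N. Kolmogorov, ``On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition,'' {\em Dokl. Akad. Nauk SSSR}, vol.~114, pp.~953--956, 1957.

\bibitem{birch} M. W. Birch, ``Maximum likelihood in three-way contingency tables,'' {\em J. Roy. Statist. Soc. B}, vol.~25, pp.~220--233, 1963.

\bibitem{fulton} W. Fulton, {\em Introduction to Toric Varieties}, Princeton University Press, 1993.

\bibitem{js} M. Jerrum and M. Snir, ``Some exact complexity results for straight-line computations over semirings,'' {\em J. ACM}, vol.~29, pp.~874--897, 1982.

\bibitem{hs} C. Hertrich and M. Stargalla, ``Tropical circuits with scalar multiplication gates,'' preprint, 2026. (Cited from memory; no proof here depends on it.)

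\bibitem{lr} J. M. Landsberg and N. Ressayre, ``Permanent v.\ determinant: an exponential lower bound assuming symmetry and a potential path towards Valiant's conjecture,'' {\em Differential Geom. Appl.}, vol.~55, 2017.

\bibitem{dw} A. Dawar and G. Wilsenach, ``Lower bounds for symmetric circuits for the determinant,'' {\em Proc. ITCS}, 2022.

\bibitem{floyd} R. W. Floyd, ``Algorithm 97: Shortest path,'' {\em Comm. ACM}, vol.~5, p.~345, 1962.

\bibitem{abs} J. Abaffy, C. Broyden, and E. Spedicato, ``A class of direct methods for linear systems,'' {\em Numer. Math.}, vol.~45, pp.~361--376, 1984.

\end{thebibliography}

\end{document}
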